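# The Price of Asynchronous Gather: Tight Bounds for GNN Training with Many Vertex Intervals and Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dorylus trains a graph neural network (GNN) by splitting the vertices on each of $G$ servers into $n$ intervals. Each interval reads the newest activations that have reached its server. We determine the worst-case cost of this rule for constant-step gradient descent, smooth losses, and nonexpansive layers with fixed, possibly signed, edge weights.

With $D$ asynchronous `Gather` stages and staleness at most $S$, the best possible guarantee on the mean squared gradient norm is worse than the synchronous one by a factor
$$\Theta\Big(S\,\big(\tfrac2\pi\sqrt G\,\ln n\big)^{D}\Big).$$
This holds with absolute implied constants once $n$ is large in terms of $G$, $S$ and $D$. For one server that runs its intervals in order, and networks without skip connections, the factor is $\Theta(\Lambda_n^D)$ for all $n\ge2$ and all $D$. Here $\Lambda_n$ is the Lebesgue constant of Chebyshev interpolation. On the same networks, always reading the previous epoch's activations costs only $O(D^3)$.

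## 1 Introduction

Dorylus [1] hides the latency of serverless threads by cutting each epoch into many small tasks. A vertex interval that reaches a `Gather` does not wait for its neighbors, provided their stored values are recent enough. Thorpe et al. bound the mean squared gradient norm of this method by $O(N^{-1/2})$ after $N$ epochs. Analyses of related systems later reached $O(N^{-2/3})$ [4, 5, 6].

These guarantees leave two design questions unanswered:

- *Granularity.* Does a finer pipeline converge more slowly when the staleness bound stays the same?
- *Depth.* The known constants grow exponentially with the number of layers. Is this growth necessary when no layer amplifies its input?

***Results.*** In the worst case, the answer to both questions is yes. We study constant-step gradient descent on smooth losses, with nonexpansive layers and fixed linear aggregation. The *price* of a class of schedules is the best constant in a $1/N$ guarantee, normalized so that synchronous training has price at most 2. A *chain* is a network without skip connections.

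| Schedules | Networks | Price |
|---|---|---|
| Staleness $S$, one buffer per server | all | $\Theta(S(\frac2\pi\sqrt G\ln n)^D)$ for $n\ge n_0(G,S,D)$ |
| One server, intervals in order | chains | $\Theta(\Lambda_n^D)$ for all $n\ge2$ |
| Always read the previous epoch | chains | $O(D^3)$ |
| Staleness $S$ | vertexwise chains with nonnegative edge weights | $O(D^3S)$ |

The lower bounds hold for least-squares problems with signed edge weights and an exact backward pass, even when the step size is tuned to the instance. The matching upper bound covers nonlinear layers and schedules that change from epoch to epoch.

***Key Takeaway.*** The staleness bound alone does not determine the cost of asynchrony. With only one epoch of staleness and 100 intervals, the largest stable step can shrink by a factor of at least 3.89 for two layers, and at least 229 for five. The damage comes from combining fresh values with stale ones, so discarding the fresh ones can be exponentially better.

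## 2 Background

***Computation.*** There are $G$ servers with $n$ intervals each. Every activation tensor has one block per interval. Tensors carry the Euclidean norm and linear maps the operator norm. Given weights $W$, an epoch computes
$$H^l=\phi_l(W,Z^1,\dots,Z^{l-1}),\qquad Z^l=P^lH^l\qquad(1\le l\le D),$$
and returns $g=\Psi(W,Z^1,\dots,Z^D)$. Here $\phi_l$ is `ApplyVertex`, the fixed matrix $P^l$ is `Gather` with its edge weights, and $\Psi$ is the rest of the computation. We assume:

- **(A1)** $\|P^l\|\le1$, and $\phi_l$ is 1-Lipschitz in each argument. Block $i$ of $\phi_l$ depends only on $W$ and on block $i$ of each input.
- **(A2)** $\Psi$ is $\rho$-Lipschitz in each $Z^l$. A synchronous epoch returns $\nabla\mathcal L(W)$, where $\mathcal L$ is $\rho$-smooth and $\mathcal L(W_0)-\inf\mathcal L\le\Delta$.

As in [1], the assumptions are global. For bilinear layers they presuppose bounded weights and activations. In a chain, $\phi_l$ depends only on $W$ and $Z^{l-1}$.

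An $L$-layer GNN with an exact backward pass has $D=L-1$, because input features never become stale. Asynchronous backward stages can be counted in $D$ if they satisfy (A1).

***Asynchrony.*** Epoch $t$ uses weights $W_t$, and $W_{t+1}=W_t-\gamma g_t$ for $t\ge0$. Interval $i$ gathers
$$Z^l_i(t)=\sum_jP^l_{ij}\,H^l_j\big(\tau^l_{ij}(t)\big).$$
We call this operation a *read*, and $\tau^l_{ij}(t)$ the *version* of $j$ that it sees. For an integer $S\ge1$, a schedule must satisfy:

- **(S1) Bounded staleness.** $t-S\le\tau^l_{ij}(t)\le t$.
- **(S2) One buffer per server.** For each stage, the reads on a server can be linearly ordered so that the version of every $j$ never decreases. Each interval's reads appear in epoch order.

Condition (S2) models a buffer in which new values overwrite old ones. Dorylus's default mode, async($s{=}0$), mixes the current and previous epochs and corresponds to $S=1$. To initialize the buffers with exact values, we let $t$ range over $\mathbb Z$ and set $W_t=W_0$ for $t<0$.

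The appendix of [1] writes one mixed activation matrix for all readers in an epoch. In the system, intervals read at different moments and see different mixtures. Our model keeps this distinction, and our lower bounds use it.

***Price.*** We use the error measure of [1],
$$\mathcal E_N(\gamma)=\frac1N\sum_{t=0}^{N-1}\|\nabla\mathcal L(W_t)\|^2 .$$
The price $\Pi$ of a class is the supremum of $\inf_{\gamma>0}N\mathcal E_N(\gamma)/(\rho\Delta)$ over its networks, schedules, starting points and horizons $N$.

## 3 The Price of Bounded Asynchrony

### 3.1 Amplification at `Gather`

We first explain the mechanism informally. The simplest pipeline is the *in-order schedule* on one server. Interval $i$ sees the current version of each $j\le i$ and the previous version of each $j>i$.

Take two intervals and the rotation $P=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}$. Suppose the activations alternate between $(1,1)$ and $(-1,-1)$. The only stale read is on the only negative edge, so the two sign changes cancel. The output alternates between $\pm\sqrt2\,(1,1)$, and the next layer can repeat the gain.

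With $n$ intervals, the best such gain is
$$\Lambda_n=\frac1n\sum_{h=0}^{n-1}\frac1{\sin\big(\pi(h+\frac12)/n\big)}.$$
This is the Lebesgue constant for $n$ Chebyshev nodes, and $0.9625<\Lambda_n-\frac2\pi\ln n\le1$ [18]. Different servers can receive updates in unrelated orders, which contributes a further factor $\sqrt G$.

One might also expect a power of $S$ at every layer, since a buffer can hold a value for $S$ epochs. However, holding a value does not increase the square variation of a sequence. Measuring activations by their square variation shows that the factor $S$ is paid only once.

### 3.2 Convergence Guarantee

**Theorem 1.** *Assume (A1), (A2), (S1) and (S2), and put*
$$\Gamma=4S\Big[\sqrt G\,\big(\tfrac2\pi\ln(nS)+12\big)\Big]^D .$$
*Then $\gamma=1/(2\rho\Gamma)$ gives $\mathcal E_N(\gamma)\le4\Gamma\rho\Delta/N$ for every $N$.*

### 3.3 Matching Lower Bound

**Theorem 2.** *Let $S,D\ge1$, and suppose that either*

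- *(a) $G=1$, $n\ge2$ and $\lambda=\Lambda_n$; or*
- *(b) $G\ge2$, $0<\varepsilon<1$, $n\ge n_0(G,\varepsilon)$ and $\lambda=(1-\varepsilon)\frac2\pi\sqrt G\ln n$.*

*For every $N\ge20S\lambda^D$, there are a linear chain with a least-squares loss and a schedule, satisfying all four assumptions, such that*
$$\mathcal E_N(\gamma)\ge\frac{S\lambda^D}{576}\cdot\frac{\rho\Delta}N\qquad\text{for every }\gamma>0 .$$

In particular, for fixed $G,S,D$ and all sufficiently large $n$,
$$\tfrac1{600}\,S\big(\tfrac2\pi\sqrt G\ln n\big)^D\le\Pi\le17\,S\big(\tfrac2\pi\sqrt G\ln n\big)^D .$$

For the in-order schedule, the base is exact at every $n$.

**Theorem 3.** *For chains satisfying (A1) and (A2) under the in-order schedule, with $n\ge2$ and $D\ge1$,*
$$\Lambda_n^D/576\le\Pi\le160\,\Lambda_n^D .$$
*Moreover, there are such a chain and a number $\gamma_*>0$ for which synchronous training converges whenever $0<\gamma<\gamma_*$, while in-order training is unbounded whenever $\gamma>\gamma_*/\Lambda_n^D$.*

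### 3.4 Avoiding the Amplification

**Proposition 1.** *Consider chains satisfying (A1) and (A2), with any $G$ and $n$.*

- *(i) If every read in epoch $t$ sees only version $t-1$, then $\Pi\le4D^3$.*
- *(ii) If every $\phi_l$ acts vertex by vertex and all edge weights are nonnegative scalars, then (S1) implies $\Pi\le4D^3S$.*

Rule (i) needs a second buffer, but no `Gather` waits for a value from the current epoch. Case (ii) includes the normalized adjacency matrix of a graph convolutional network. With nonnegative edges, the amplification returns once layer weights may have norm $\Lambda_n$ (§A.3).

## 4 Related Work

### 4.1 GNN Training with Stale Activations

The analysis in [1] builds on Chen, Zhu and Song [2]. GNNAutoScale [3] bounds the output error by an expression exponential in depth. PipeGCN [4], IGLU [5] and DIGEST [6] prove $O(N^{-2/3})$ rates, and SNI-GNN [7] analyzes predicted embeddings. These are upper bounds. We know of no earlier work that determines the worst-case dependence on the numbers of intervals and servers.

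### 4.2 Delayed Gradients and Asynchronous Iteration

Arjevani, Shamir and Srebro [8] use generating functions to show that delaying a whole gradient costs a factor linear in the delay on quadratics. PipeMare [9] and Ilin and Richtárik [10] study pipelines with stale weights. Our Lemma 1 is the standard descent argument for partially asynchronous methods [11].

The idea of aligning delays with signs, so that a matrix acts like its entrywise absolute value, is due to Chazan and Miranker [12]. We determine how much of that effect a shared buffer permits.

### 4.3 Triangular Truncation and Square Variation

Kwapień and Pełczyński [13] found the logarithmic growth of triangular truncation, and Mathias [14] obtained sharp estimates using circulants. The matrix in Lemma 5(a) and the calculation in Lemma 6 belong to that classical theory. Oswald [15] showed that the same logarithm occurs in successive over-relaxation.

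Lemma 2 is a discrete version, with explicit constants, of the comparison between square variation and Besov norms [16]. The closest relative of Lemma 3 is the variational Rademacher–Menshov inequality of Lewko and Lewko [17]. Our inequality has square variation on both sides, so it can be iterated through nonlinear layers, and it retains the constant $2/\pi$.

## 5 Conclusion

For large $n$, each asynchronous `Gather` can cost a factor $(\frac2\pi+o(1))\sqrt G\ln n$, while the staleness bound is paid once. These are worst-case statements about constant-step gradient descent. They do not cover adaptive optimizers or attention, and they do not predict behavior on typical data. We leave open whether the $\ln S$ in the base of Theorem 1 is needed when $S$ grows with $n$.

## A Full Proof

The argument has four steps:

1. Lemma 1 reduces convergence to a bound on activation errors.
2. Lemmas 2 and 3 control one `Gather` and yield Theorem 1.
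3. Lemma 4 turns an amplifying matrix into a hard training problem. Lemma 5 constructs the matrices, which gives Theorem 2.
4. Lemma 6 gives the exact in-order gain. We then prove Theorem 3 and Proposition 1.

### A.1 From Activation Errors to Convergence

For the upper bounds, fix $N$ and redefine $W_t=W_N$ for $t>N$. This changes no earlier epoch, and it makes every activation sequence eventually constant in both directions. Write
$$V^2=\sum_t\|W_{t+1}-W_t\|^2=\gamma^2\sum_{t=0}^{N-1}\|g_t\|^2,\qquad \|x\|_2^2=\sum_t\|x(t)\|^2 .$$
Let $\bar Z^l(t)$ be the synchronous value at $W_t$, and let $e_l=\|Z^l-\bar Z^l\|_2$, with $e_0=0$. By (A1),
$$e_l\le\|Z^l-P^lH^l\|_2+\sum_{k<l}e_k. \tag{1}$$
For a chain, the sum can be replaced by $e_{l-1}$.

Define $\nu^l_j(t)=\sup_z\|\phi_{l,j}(W_{t+1},z)-\phi_{l,j}(W_t,z)\|$. The inputs of different blocks can be chosen independently, so (A1) also gives
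$$\sum_j\nu_j^l(t)^2\le\|W_{t+1}-W_t\|^2. \tag{2}$$

**Lemma 1.** *If $\Gamma\ge1$, $\gamma=1/(2\rho\Gamma)$ and $\sum_le_l\le\Gamma V$, then $\mathcal E_N(\gamma)\le4\Gamma\rho\Delta/N$.*

*Proof.* Write $\nabla_t=\nabla\mathcal L(W_t)$. By smoothness,
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-\tfrac\gamma2\|\nabla_t\|^2-\tfrac\gamma2(1-\rho\gamma)\|g_t\|^2+\tfrac\gamma2\|g_t-\nabla_t\|^2 .$$
Sum over $0\le t<N$. By (A2), $\sum\|g_t-\nabla_t\|^2\le(\rho\Gamma V)^2=\frac14\sum\|g_t\|^2$. Since $1-\rho\gamma\ge\frac12$, we obtain $\frac\gamma2\sum\|\nabla_t\|^2\le\Delta$. ∎

### A.2 Proof of Theorem 1

An *$\ell$-family* is a finite list of integers $b_1\le b_1'\le b_2\le b_2'\le\cdots$ with $b'_r-b_r\le\ell$. For a vector sequence $x$, define the seminorm
$$[x]_\ell^2=\sup_{\ell\text{-families}}\ \sum_r\|x(b'_r)-x(b_r)\|^2 .$$
Put $M=nS$ and
$$\alpha_h=\frac4{\pi(4h^2-1)},\qquad a=\sum_{h=1}^Mh\alpha_h,\qquad \mathcal F(x)=\sum_{h=1}^M\alpha_h\sum_b\|x(b+h)-x(b)\|^2 .$$
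For $h\ge2$ we have $\pi h\alpha_h\le\frac1{h-1/2}\le\ln\frac h{h-1}$. Hence $a\le\frac1\pi(\ln M+\frac43)$, and
$$\sqrt{a(4a+40)}\le2a+10\le\mu:=\tfrac2\pi\ln M+11 .$$

**Lemma 2.** *If $x$ is eventually constant in both directions, then*
$$\mathcal F(x)\le a[x]_M^2\qquad\text{and}\qquad[x]_{5M}^2\le(4a+40)\,\mathcal F(x).$$

*Proof.* For the first inequality, split the sum over $b$ into residue classes modulo $h$. Each class contributes at most $[x]_M^2$.

For the second, fix a $5M$-family. Put $c_r=x(b_r')-x(b_r)$ and $U=\sum_r\|c_r\|^2$. Let $u$ equal $c_r$ on $[b_r,b_r')$ and zero elsewhere, and let $d(b)=x(b+1)-x(b)$. Then
$$U=\sum_b\langle u(b),d(b)\rangle,\qquad\|u\|_2^2\le5MU .$$
In any family, at most one pair enters a given piece $[b_r,b_r')$ and at most one leaves it. Using $\|c-c'\|^2\le2\|c\|^2+2\|c'\|^2$, we get $[u]_M^2\le4U$. Thus $\mathcal F(u)\le4aU$.

For $0<|\theta|\le\pi$, let $s=|e^{\mathrm i\theta}-1|$ and $\psi=\sum_{h\le M}\alpha_h|e^{\mathrm ih\theta}-1|^2$. We claim that
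$$s^2\le\psi\,(\psi+8/M). \tag{3}$$

If $|\theta|\le\pi/M$, then $|e^{\mathrm ih\theta}-1|\ge2hs/\pi$ for $h\le M$. Since $\alpha_h\ge1/(\pi h^2)$, we have $\psi\ge4Ms^2/\pi^3\ge Ms^2/8$, which gives (3).

Otherwise $s\ge2/M$. The Fourier series of $|\sin(\theta/2)|$ gives $s=\sum_{h\ge1}\alpha_h|e^{\mathrm ih\theta}-1|^2$. The terms with $h>M$ total at most $\frac8{\pi(2M+1)}\le\frac4{3M}$. Therefore
$$\psi\Big(\psi+\frac8M\Big)\ge\Big(s-\frac4{3M}\Big)\Big(s+\frac{20}{3M}\Big)=s^2+\frac{16s}{3M}-\frac{80}{9M^2}\ge s^2 .$$

Parseval's identity, (3) and Cauchy–Schwarz now give
$$U^2\le\int\Big(\psi+\frac8M\Big)\|\hat u\|^2\frac{d\theta}{2\pi}\cdot\int\frac{\psi}{s^2}\|\hat d\|^2\frac{d\theta}{2\pi}=\Big(\mathcal F(u)+\frac8M\|u\|_2^2\Big)\mathcal F(x).$$
The right side is at most $(4a+40)\,U\mathcal F(x)$. ∎

For a block sequence $H$, write $[H]^2=\sum_j[H_j]_{2S}^2$. Put $\beta=\sqrt G\,\mu$.

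**Lemma 3.** *Let $Z$ be gathered from such a sequence $H$ under (S1) and (S2), with $\|P\|\le1$. Then*
$$[Z]\le\beta[H],\qquad\|Z-PH\|_2\le2\sqrt S\,\beta[H].$$

*Proof.* Fix a server. If a read of epoch $t$ precedes a read of epoch $t'$, then (S1) and (S2) give $t-S\le t'$. We can therefore number the reads by consecutive integers. Let $b_i(t)$ be the position of the read of interval $i$ in epoch $t$, and let $\tau_j(b)$ be the version of $j$ seen at position $b$. We need three facts.

1. All reads of epoch $t$ precede all reads of epochs later than $t+S$.
2. Reads whose epochs differ by at most $2S$ are at most $5M$ positions apart. Indeed, by fact 1, they and the reads between them belong to at most $4S+1$ epochs.
3. If $0\le b'-b\le M$, then $\tau_j(b')-\tau_j(b)\le2S$. Otherwise, the $M$ reads of epochs $\tau_j(b)+S+1,\dots,\tau_j(b)+2S$ would all lie strictly between $b$ and $b'$.

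Let $X_j(b)=H_j(\tau_j(b))$ be the buffer contents, and let $y=PX$. Then $Z_i(t)=y_i(b_i(t))$ for each $i$ on this server. Fact 2 gives $[Z_i]_{2S}\le[y_i]_{5M}$. Fact 3 and the monotonicity of $\tau_j$ give $[X_j]_M\le[H_j]_{2S}$.

The form $\mathcal F$ is additive over blocks and does not increase under $P$. Summing over the intervals of this server, Lemma 2 yields
$$\sum_i[y_i]_{5M}^2\le(4a+40)\sum_j\mathcal F(X_j)\le\mu^2[H]^2. \tag{4}$$
Summing over servers proves the first inequality.

For the second, let $b_*(t)$ be the position of any one read of epoch $t$ on the server. Then
$$Z_i(t)-(PH(t))_i=\big(y_i(b_i(t))-y_i(b_*(t))\big)+\big(P\,[X(b_*(t))-H(t)]\big)_i .$$
Sum squares over $i$ and $t$. For the first term, split the epochs modulo $S+1$. By facts 1 and 2, each class gives a $5M$-family, so (4) bounds the total by $(S+1)\mu^2[H]^2$.

The second term compares versions within $[t-S,t]$. Splitting the epochs modulo $S$ bounds its total by $S[H]^2$. Finally, $\sqrt{S+1}\,\mu+\sqrt S\le2\sqrt S\mu$, and we sum squares over servers. ∎

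*Proof of Theorem 1.* For $t\le t'$, (A1) gives
$$\|H_j^l(t')-H_j^l(t)\|\le\sum_{t\le s<t'}\nu^l_j(s)+\sum_{k<l}\|Z_j^k(t')-Z_j^k(t)\| .$$
Cauchy–Schwarz, (2) and Lemma 3 imply $[H^l]\le\sqrt{2S}\,V+\beta\sum_{k<l}[H^k]$. By induction, $[H^l]\le\sqrt{2S}\,V(1+\beta)^{l-1}$.

Insert the second bound of Lemma 3 into (1). Since $\beta\ge11$,
$$\sum_le_l\le2\sqrt2\,SV\beta\sum_{l=1}^D2^{D-l}(1+\beta)^{l-1}\le\frac{2\sqrt2\,\beta}{\beta-1}S(1+\beta)^DV\le\Gamma V .$$
Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

**Definition 1.** A *$\lambda$-amplifier* consists of a real $Gn\times Gn$ matrix $Q$ and a set $F_i$ of "fresh" intervals for each interval $i$, such that:

- $i\in F_i$, and the sets $F_i$ on each server are nested;
- $Q_{ij}\ge0$ for $j\in F_i$, and $Q_{ij}\le0$ otherwise;
- $\|Q\|\le1$, and the entrywise absolute value $|Q|$ has spectral radius $\lambda$.

**Lemma 4.** *If a $\lambda$-amplifier exists and $\lambda\ge\sqrt2$, then the conclusion of Theorem 2 holds.*

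*Proof.* By scaling the loss and the starting point, we may take $\rho=\Delta=1$. Put $B=\lambda^D$, $m=\lceil S/2\rceil$ and $\kappa=mB/(144N)\le1$.

***Schedule.*** For $rm\le t<(r+1)m$, interval $i$ reads version $rm$ of each $j\in F_i$ and version $(r-1)m$ of every other $j$. The age is at most $2m-1\le S$. Ordering the reads by $r$, then by increasing $F_i$, then by $t$, verifies (S2).

***Network.*** By Perron–Frobenius, there is a unit vector $v\ge0$ with $|Q|v=\lambda v$. Put $u=v-Q^Dv$. Each interval has one vertex with two channels. Every `Gather` applies $Q$ to the first channel and the identity to the second.

The weights are $W=(w,w')$, and
$$H^1=\tfrac w3(v,u),\qquad H^l=Z^{l-1}\quad(l\ge2).$$
The prediction $o$ is the sum of the two channels of $Z^D$, and the loss is $\frac12\|o\|^2+\frac\kappa2w'^2$. A synchronous pass gives $o=wv/3$, so
$$\mathcal L=\frac{w^2}{18}+\frac\kappa2w'^2 .$$
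Exact backpropagation returns $\Psi=(\frac13\langle v,o\rangle,\kappa w')$. Start at $W_0=(3,\kappa^{-1/2})$. Since $\|u\|\le2$, assumptions (A1) and (A2) hold with $\rho=\Delta=1$.

***Small steps.*** If $\gamma\le36/(mB)$, then $\gamma\kappa\le1/(4N)$. For $t<N$, the coordinate $w'$ alone gives
$$\|\nabla\mathcal L(W_t)\|^2\ge\kappa(1-\gamma\kappa)^{2t}\ge\frac\kappa2\ge\frac{SB}{576N}.$$

***Dynamics of $w$.*** Write $Q=Q_+-Q_-$ for the positive and negative parts. Put $x_r=w_{rm}/3$ and $\eta=m\gamma/9$. The prediction is constant on each block of $m$ epochs. Hence $x_r=1$ for $r\le0$, and for $r\ge0$,
$$x_{r+1}=x_r-\eta\sum_{s=0}^Dp_sx_{r-s},\qquad p(\zeta)=\sum_sp_s\zeta^s=\langle v,(Q_+-\zeta Q_-)^Dv\rangle+\langle v,u\rangle .$$
Since $0\le\langle v,u\rangle\le2$, we have
$$p(1)=1,\qquad(-1)^sp_s\ge0,\qquad B\le p(-1)\le B+2 .$$
Let $d_r=x_r-x_{r-1}$ and $\chi(\zeta)=1-\zeta+\eta\zeta p(\zeta)$. Differencing the recurrence gives the formal identity
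$$\chi(\zeta)\sum_{r\ge1}d_r\zeta^r=-\eta\zeta .$$
Truncate the series at $r=R$. The product then equals $-\eta\zeta$ plus terms of degree greater than $R$, which involve only $d_{R-D},\dots,d_R$. Let $X=\max_{0\le r\le R}|x_r|$, and let $\|\chi\|_1$ be the sum of the absolute coefficients of $\chi$. Evaluating at any root $\zeta_0$ with $0<|\zeta_0|<1$ gives
$$\eta\le2(D+1)\,\|\chi\|_1\,|\zeta_0|^R\,X. \tag{5}$$

***Large steps.*** Now let $\gamma>36/(mB)$, so that $\eta B>4$. Put $\xi=2^{-1/(D+1)}$. The alternating signs of the $p_s$ give
$$\chi(-\xi)\le2-\eta\,\xi^{D+1}B<0 .$$
Since $\chi(0)=1$, there is a root in $(-\xi,0)$. Also $\|\chi\|_1\le2+\eta(B+2)\le3\eta B$, and $D+1\le3\cdot2^{D/4}\le3\sqrt B$.

Taking $R=\lceil18B\rceil$ in (5), we obtain
$$X\ge\frac{2^{R/(D+1)}}{6(D+1)B}\ge\frac{64^{\sqrt B}}{18B^{3/2}}\ge\sqrt B,$$
where the last step uses $64^y\ge64y^4$ for $y\ge1$.

We have $Rm\le19SB<N$. On $[0,Rm]$, the sequence $w_t/3$ is linear within each block, so it changes by at most $2X/m$ per epoch. At least $m/4$ of these epochs therefore have $|w_t|/3\ge X/2$, and hence $\|\nabla\mathcal L(W_t)\|\ge X/6$. Thus $N\mathcal E_N(\gamma)\ge mB/144\ge SB/576$. ∎

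**Lemma 5.** *In both cases of Theorem 2, a $\lambda$-amplifier exists and $\lambda\ge\sqrt2$.*

*Proof of (a).* Take $F_i=\{1,\dots,i\}$ and $Q=T^{(n)}$, where
$$T^{(n)}_{ij}=\frac1{n\sin\big(\pi(i-j+\frac12)/n\big)} .$$
The signs are as required, and every row of $|T^{(n)}|$ sums to $\Lambda_n$.

Let $I_n=\{1-n,3-n,\dots,n-1\}$, and recall that
$$\sum_{k\in I_n}e^{\mathrm ikx}=\frac{\sin nx}{\sin x}. \tag{6}$$
Put $f_x=n^{-1/2}(e^{\mathrm i\pi kx/n})_{k\in I_n}$. By (6), both $(f_j)_{j=1}^n$ and $(f_{i+1/2})_{i=1}^n$ are orthonormal bases, and $\langle f_{i+1/2},f_j\rangle=(-1)^{i-j}T^{(n)}_{ij}$. Hence $T^{(n)}$ is orthogonal.

The largest modulus in each row occurs twice, so it is at most $1/\sqrt2$. Since the row is a unit vector, $\Lambda_n\ge\sqrt2$.

*Proof of (b).* Put $A=\lceil\ln^2n\rceil$, $q=\lfloor n/A\rfloor$ and $J=\lceil q/\ln n\rceil$. On each server, place $A$ intervals in each of the slots $1,\dots,q$, and let $\sigma(i)$ be the slot of $i$. Leftover intervals get zero rows and columns. They see everything fresh and are fresh for everyone.

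Give $j$ an arrival slot $\sigma_g(j)$ at each server $g$. At its own server, this is $\sigma(j)$. At every other server, it is drawn independently and uniformly from $\{1-J,\dots,q+J\}$. For $i$ on server $g$, let $j\in F_i$ exactly when $\sigma_g(j)\le\sigma(i)$. These sets are nested, and $i\in F_i$.

Let $K(h)=\frac1{\pi h}\big(1-\frac{|h|}J\big)$ for $0<|h|\le J$, and $K(h)=0$ otherwise. Its Fourier series is a Fejér mean of the function $\mathrm i(1-\theta/\pi)$ on $(0,2\pi)$. Convolution with $K$ therefore has norm at most 1. Moreover,
$$\sum_hK(h)=0,\qquad\|K\|_1=\frac2\pi\sum_{h=2}^J\frac1h=(1+o(1))\frac2\pi\ln n .$$
For $i$ on server $g$, define
$$Q_{ij}=\frac1{A\sqrt G}\cdot\begin{cases}T^{(q)}_{\sigma(i),\sigma(j)}&\text{if }j\text{ is on }g,\\ K(\sigma(i)-\sigma_g(j))&\text{otherwise.}\end{cases}$$
The signs are again as required. Fix $\delta\in(0,1)$.

***Norm.*** The columns of $Q$ are independent, and each has squared norm at most $1/A$. Within a column, the parts on remote servers are independent and have mean zero. Hence $\mathbb E\,QQ^\top$ is block diagonal over servers.

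Let $x$ be a unit vector supported on one server, and let $\bar x$ list its sums over slots, so that $\|\bar x\|^2\le A$. The server's own columns contribute $\|\bar x\|^2/(AG)\le1/G$ to $\mathbb E\|Q^\top x\|^2$. The columns of each other server contribute
$$\frac{Aq}{q+2J}\cdot\frac{\|K*\bar x\|^2}{A^2G}\le\frac1G .$$
Thus $\|\mathbb E\,QQ^\top\|\le1$.

We use the following form of the matrix Chernoff bound [19]. If independent positive semidefinite $k\times k$ matrices each have norm at most $1/A$, and their expected sum has norm at most 1, then their sum has norm above $1+\delta$ with probability at most $ke^{-\delta^2A/3}$. Here $k=Gn$, so $\|Q\|^2\le1+\delta$ with probability $1-o(1)$.

***Row sums.*** In a row of $|Q|$ belonging to a slotted interval, the own server contributes $\Lambda_q/\sqrt G$. Each other server contributes $1/(A\sqrt G)$ times a sum of independent variables in $[0,1]$. That sum has mean $Aq\|K\|_1/(q+2J)$, which exceeds $A$ for large $n$. It falls below $1-\delta$ times its mean with probability at most $e^{-\delta^2A/2}$.

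By a union bound, with probability $1-o(1)$ all these row sums are at least $(1-\delta-o(1))\frac2\pi\sqrt G\ln n$. So is the spectral radius of $|Q|$. Choose $\delta$ small in terms of $\varepsilon$, take an outcome satisfying both estimates, and scale $Q$ down until the spectral radius of $|Q|$ is $\lambda$. Its norm is then at most 1. ∎

Lemmas 4 and 5 prove Theorem 2.

***Bounded gradients.*** The theorem in [1] also assumes bounded gradients. To meet this assumption, replace each square in the loss by a Huber loss with threshold $c\ge1$. The small-step argument is unchanged. The large-step argument changes only if a synchronous or asynchronous prediction $o$ has an entry exceeding $c$ in modulus before epoch $N$. That forces some $|w_t|$ with $t<N$, and hence its true gradient, to be at least a constant multiple of $c$. The constant depends only on $Q$ and $D$, so for large $c$ this one epoch gives the bound.

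***Nonnegative edges.*** The matrix $T^{(n)}$ can be simulated on a two-fold lift [20]. Replace vertex $i$ by twins $i^\pm$ in the same interval, holding $\pm H_i$. Connect $j^\pm$ to $i^\pm$ if $T^{(n)}_{ij}>0$, and to $i^\mp$ otherwise, with weight $|T^{(n)}_{ij}|/\Lambda_n$. This is a weighted mean aggregator. Followed by the layer weight $\Lambda_n$, it reproduces the signed `Gather` under every schedule.

### A.4 Proofs of Theorem 3 and Proposition 1

Let $P_\ge$ keep the blocks $P_{ij}$ with $i\ge j$, and let $P_<=P-P_\ge$.

**Lemma 6.** *If $P$ has $n\times n$ blocks and $\|P\|\le1$, then $\|P_\ge+\zeta P_<\|\le\Lambda_n$ whenever $|\zeta|=1$.*

*Proof.* The case $\zeta=1$ is immediate. Otherwise write $\zeta=e^{-2\mathrm i\varphi}$ with $0<\varphi<\pi$. For $0\le r<n$, put
$$\omega_r=e^{2\mathrm i(\varphi+\pi r)/n},\qquad c_r=\frac1n\sum_{h=0}^{n-1}\omega_r^{-h}.$$
Then $\sum_rc_r\omega_r^h$ equals 1 for $0\le h<n$ and $\zeta$ for $-n<h<0$. Hence $P_\ge+\zeta P_<=\sum_rc_rU_rPU_r^*$, where the unitary $U_r$ multiplies block $i$ by $\omega_r^{\,i}$.

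Applying (6) and summing the geometric series in $r$ gives
$$\sum_r|c_r|=\sum_r\frac{\sin\varphi}{n\sin((\varphi+\pi r)/n)}=\frac1n\sum_{k\in I_n}\frac{\cos(k(\varphi-\pi/2)/n)}{\cos(\pi k/2n)} .$$
The denominators on the right are positive, so the maximum is at $\varphi=\pi/2$. There the sum equals $\Lambda_n$. ∎

*Proof of Theorem 3.* In order, $Z(t)=P_\ge H(t)+P_<H(t-1)$. Put $\lambda=\Lambda_n$. By Parseval and Lemma 6, this map multiplies the $\ell_2$ norm of the increments by at most $\lambda$. Also
$$Z(t)-PH(t)=-P_<\big(H(t)-H(t-1)\big),\qquad\|P_<\|\le\tfrac12(1+\lambda)\le\lambda .$$
Let $h_l$ be the $\ell_2$ norm of the increments of $H^l$, with $h_0=0$. For a chain, (A1) and (1) give
$$h_l\le V+\lambda h_{l-1},\qquad e_l\le e_{l-1}+\lambda h_l. \tag{7}$$
Since $\lambda\ge\sqrt2$, it follows that $\sum_le_l\le\big(\frac\lambda{\lambda-1}\big)^3\lambda^DV\le40\lambda^DV$. Lemma 1 gives the upper bound. The lower bound is Theorem 2(a) with $S=1$, whose schedule is in order.

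For the last claim, take that instance without the weight $w'$. Synchronous training on $w^2/18$ converges for $0<\gamma<18$. If $\gamma>18/\lambda^D$, then $\chi(-1)\le2-\gamma\lambda^D/9<0$. So $\chi$ has a root in $(-1,0)$, and (5) shows that the iterates are unbounded. ∎

*Proof of Proposition 1.* In case (i), $Z(t)=PH(t-1)$, so (7) holds with $\lambda=1$. This gives $\sum_le_l\le D^3V$.

In case (ii), let $\hat A_l\ge0$ be the matrix of edge weights, and take single vertices $j$ as the blocks in (2). Fix $t$ and put
$$\epsilon_j^l=\max_{t-(D-l)S\le s\le t}\|Z_j^l(s)-\bar Z_j^l(t)\|,\qquad\epsilon^0=0 .$$
By (S1) and the triangle inequality, entrywise,
$$\epsilon^l\le\hat A_l\Big(\epsilon^{l-1}+\sum_{s=t-DS}^{t-1}\nu^l(s)\Big).$$
Since $\|\hat A_l\|\le1$, we get $\|\epsilon^l\|\le l\sum_{s=t-DS}^{t-1}\|W_{s+1}-W_s\|$. Taking the $\ell_2$ norm over $t$ gives $e_l\le lDSV$, so $\sum_le_l\le D^3SV$. Lemma 1 completes both cases. ∎
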